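# The precision cost of separation from membership

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known fast reductions from separation to membership for a convex body in $\mathbb R^n$ need a membership oracle of precision roughly $\eta^3$ to produce a hyperplane of accuracy $\eta$. We determine how much of this loss is necessary, up to polynomial factors in $n$.

On a quantum computer, precision $\eta^2$ is enough for logarithmically many queries. The algorithm is a single run of Jordan's gradient algorithm on a cube where the function may be far from linear. Its analysis rests on a new fact: for every convex $f$, most of the Fourier mass of $e^{if}$ on the unit cube lies within distance $\mathrm{poly}(n)$ of the convex hull of the gradients of $f$.

The exponent 2 is optimal, since a less precise oracle forces $\Omega(n)$ quantum queries. Classically the exponent 3 is optimal, since a less precise oracle forces $\Omega(n^2)$ queries. An algorithm that needs only precision $\eta$ matches both lower bounds up to logarithmic factors. In particular, between precisions $\eta^3$ and $\eta^2$, separation costs $\widetilde O(1)$ quantum queries but $\widetilde\Theta(n^2)$ classical queries.

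## 1 Introduction

Many algorithms for convex optimization see the feasible set only through an oracle, and such an oracle is rarely exact. A membership test may rely on a numerical procedure that cannot decide points within distance $\varepsilon$ of the boundary. If that procedure is based on sampling or on phase estimation, its cost grows polynomially in $1/\varepsilon$. The precision that a reduction demands can then matter as much as its number of queries.

Grötschel, Lovász and Schrijver [GLS88] developed the theory of reductions between such weak oracles. Consider a convex body $K\subseteq\mathbb R^n$ with known inner and outer balls, for now of constant radii. Lee, Sidford and Vempala [LSV18] implemented a separation oracle with $\widetilde O(n)$ membership queries. Van Apeldoorn, Gilyén, Gribling and de Wolf [AGGW20], and independently Chakrabarti, Childs, Li and Wu [CCLW20], reduced this to $\widetilde O(1)$ quantum queries. The weakest precision requirements we know of are those of [AGGW20, Theorems 22 and 23]. To separate with accuracy $\eta$ they ask for
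$$\varepsilon\lesssim \eta^3/n^{2}\quad\text{(classical)},\qquad \varepsilon\lesssim\eta^3/n^{9/2}\quad\text{(quantum)}.$$
Both reductions thus return only a third of the digits they are given. We ask whether this is unavoidable, and whether the answer is the same for classical and quantum computers.

The exponent 3 has the same origin in both algorithms. They estimate the gradient of a convex function near the query point, and they may move only a distance of about $\eta$ from that point. On this scale the typical curvature can be $1/\eta$. A gradient computed on a box of side $s$ then has error about $s/\eta+\varepsilon/s$. To make this error at most $\eta$ one needs $s\lesssim\eta^2$ and $\varepsilon\lesssim\eta^3$.

Our main algorithmic result (Section 4.1) is that a quantum computer does not need the small box. We run Jordan's algorithm [Jor05] once, on a cube of diameter about $\eta$, and output what we measure. The function need not be close to linear on this cube, so the usual analysis [Jor05, GAW19] does not apply. However, every convex combination of nearby gradients gives a valid hyperplane, and we prove in Section 3 that the outcome is close to such a combination. This yields separation with $O(\log(n/\eta))$ queries whenever $\varepsilon\lesssim\eta^2/n^{11/2}$.

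In Section 5 we show that neither exponent can be lowered. If $\varepsilon\gtrsim n^{3/2}\eta^2$, then separation takes $\Omega(n)$ quantum queries. If $\varepsilon\ge n^{20}\eta^3$, then it takes $\Omega(n^2)$ classical queries. These bounds are tight up to logarithmic factors: in Section 4.2 we show that $\widetilde O(n)$ quantum or $\widetilde O(n^2)$ classical queries suffice at precision about $\eta/\mathrm{poly}(n)$. In Section 6 we transfer all of this to the reduction from optimization to validity.

| Membership precision $\varepsilon=\eta^\alpha$ | Classical queries | Quantum queries |
|---|---|---|
| $\alpha>3$ | $\widetilde\Theta(n)$ | $\widetilde\Theta(1)$ |
| $2<\alpha<3$ | $\boldsymbol{\widetilde\Theta(n^2)}$ | $\boldsymbol{\widetilde\Theta(1)}$ |
| $1<\alpha<2$ | $\boldsymbol{\widetilde\Theta(n^2)}$ | $\boldsymbol{\widetilde\Theta(n)}$ |
| $\alpha<1$ | impossible | impossible |

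*Table 1. The cost of one separation query of accuracy $\eta$, where $\eta$ is a sufficiently small inverse polynomial in $n$. Boldface entries are new. Corollary 18 gives the formal statement.*

**Related work.** The subgradient routine of [AGGW20] is also the one used for nonsmooth problems in [AHF+25]. For halfspaces, where there is no curvature, Krivcenko, Nguyen and de Wolf [KNW26] prove tight logarithmic quantum query bounds.

For *optimization*, linear or nearly linear quantum lower bounds [ACF+26, Chi26] and nearly quadratic classical lower bounds [Ker26, Vem26] are now known. They hold for exact oracles, for which separation is cheap, so they do not locate the thresholds in Table 1. Our quantum lower bound uses the reflection argument and the random orthogonal matrices of Augustino et al. [ACF+26], which are closely related to the method of Childs [Chi26]. Both of our hard families hide information behind a "wall" function, as in [BJL+19].

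Approximately convex functions can be minimized with polynomially many queries at a precision linear in the target accuracy [BLNR15]. Section 4.2 is in that spirit, and uses the standard idea of growing an inscribed ellipsoid. Wave packets are a classical tool [CF78], and individual oscillatory integrals with convex phases have been studied extensively; see for example [Gre21]. We are not aware of an earlier statement like Theorem 8.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $B^n$ for the unit ball. The set $B(C,\varepsilon)$ consists of the points within distance $\varepsilon$ of $C$, and $B(C,-\varepsilon)=\{x:B(x,\varepsilon)\subseteq C\}$. The notation $\widetilde O$ hides polylogarithmic factors in all parameters. We will twice use that a uniformly random unit vector $q\in\mathbb R^n$ satisfies $|q_1|\ge 1/(2\sqrt n)$ with probability at least $0.6$.

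Throughout, $K$ is compact and convex, with $B(0,r)\subseteq K\subseteq B(0,R)$. Its polar is $K^*=\{p:\langle p,y\rangle\le1\text{ for all }y\in K\}$. Its gauge $\gamma_K(y)=\inf\{t>0:y\in tK\}$ equals the support function $h_{K^*}(y)=\max_{p\in K^*}\langle p,y\rangle$. The gauge is convex and $1/r$-Lipschitz, and its subgradients at $y$ are the $p\in K^*$ with $\langle p,y\rangle=\gamma_K(y)$. For $\varepsilon\le r$, convexity gives
$$(1-\varepsilon/r)K\subseteq B(K,-\varepsilon),\qquad B(K,\varepsilon)\subseteq(1+\varepsilon/r)K.\tag{1}$$

### 2.1 Weak oracles

**Definition 1 (Membership).** A $\mathrm{MEM}_\varepsilon(K)$ oracle is a function that labels each query point "in" or "out". It may label $y$ "in" only if $y\in B(K,\varepsilon)$, and "out" only if $y\notin B(K,-\varepsilon)$. A quantum query adds this bit to an answer register.

**Definition 2 (Separation).** On input $x$, a $\mathrm{SEP}_{\eta,\rho}(K)$ oracle gives one of two answers, which must be correct with probability at least $1-\rho$. The first is "$x\in B(K,\eta)$". The second is "$x\notin B(K,-\eta)$", together with a unit vector $g$ such that $\langle g,y-x\rangle\le\eta$ for all $y\in B(K,-\eta)$.

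A reduction knows the inner and outer balls, and must work for every valid membership oracle. As in [AGGW20], query points come from a finite grid and rounding errors are absorbed into $\varepsilon$. Our lower bounds hold for every finite grid.

**Lemma 3.** *Let $B(z,r')\subseteq K\subseteq B(z,R')$ and $\varepsilon\le r'/4$. Then $\gamma_{K-z}(y)$ can be computed deterministically, with relative error at most $4\varepsilon/r'$, from $O(\log(R'/\varepsilon))$ queries to $\mathrm{MEM}_\varepsilon(K)$.*

*Proof.* By homogeneity assume $\|y\|=1$, and write $\gamma=\gamma_{K-z}(y)\le1/r'$. The point $z+ty$ is labelled "in" for $t=0$ and "out" for $t=2R'$. Binary search finds a value $t$ labelled "in" and a value $t'\in(t,t+\varepsilon]$ labelled "out". By (1), $1-2\varepsilon/r'\le t\gamma\le1+\varepsilon/r'$. Output $1/t$. ∎

### 2.2 Self-concordant barriers

The following standard facts are used only in the analysis.

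**Fact 4** ([NN94, Section 2.5], [Nes04, Sections 4.1–4.2])**.** *For every convex body $D\subseteq\mathbb R^n$ there are a number $1\le\nu=O(n)$ and a $C^3$ function $\Phi$ on $\operatorname{int}D$ with $H(p):=\nabla^2\Phi(p)\succ0$, such that the following hold for all $p\in\operatorname{int}D$. Here $\|h\|_p=\sqrt{h^TH(p)h}$.*

1. *If $t=\|q-p\|_p<1$, then $q\in\operatorname{int}D$ and $(1-t)\|h\|_p\le\|h\|_q\le\|h\|_p/(1-t)$ for all $h$.*
2. *Every $q\in D$ satisfies $\langle\nabla\Phi(p),q-p\rangle\le\nu$. If this inner product is nonnegative, then $\|q-p\|_p\le3\nu$.*

Suppose $B(p,a)\subseteq D$. Applying the second property to antipodal points of this ball gives
$$\|\nabla\Phi(p)\|\le\nu/a,\qquad H(p)\preceq(3\nu/a)^2I.\tag{2}$$

## 3 The Fourier spectrum of a convex phase

Let $Q=[-\frac12,\frac12]^n$ and $\hat u(k)=\int_Qu(y)e^{-2\pi i\langle k,y\rangle}dy$ for $k\in\mathbb Z^n$. Let $\Pi_D$ be the orthogonal projection in $L^2(Q)$ onto the frequencies $k$ with $2\pi k\in D$.

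Suppose the gradients of a convex function $f$ lie in a compact convex set $C$. We will show that $\Pi_D$ nearly preserves $e^{if}$ for $D=B(C,a)$, with a margin $a=\mathrm{poly}(n)$ that does not depend on $f$ or $C$. For $n=1$ this follows from van der Corput's first derivative test. Convexity is essential: for $f(y)=\sin(2\pi Ny)$, a constant fraction of the mass of $e^{if}$ sits at $|k|\ge2N$.

We approximate $e^{if}$ by a superposition of wave packets, one for each $x\in Q$. The frequencies of the packet at $x$ lie in an ellipsoid around $\nabla f(x)$ that fits inside $D$. Where this ellipsoid is thin the packet is long, so the main work is to show that $f$ is nearly affine on most packets.

### 3.1 Wave packets

**Lemma 5.** *There is a bounded probability density $W$ on $\mathbb R^n$ that is a nonincreasing function of $\|z\|$, has Fourier transform supported in $B^n$, and has covariance $s^2I$ with $s^2=O(n)$.*

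*Proof.* The density on $\mathbb R$ proportional to $(\sin(t/6)/t)^6$ has a finite fourth moment, and its Fourier transform is supported in $[-1,1]$. Take $n$ independent samples from it, multiply the resulting vector by $\sqrt n$, and apply a uniformly random rotation. This gives a vector $\zeta_0$ with a bounded radial density $w(\|z\|)$ whose Fourier transform is supported in $B^n$. Also $\mathbb E\|\zeta_0\|^2=\Theta(n^2)$ and $\mathbb E\|\zeta_0\|^4=O(n^4)$.

The function $W_0(z)=\int_{\|z\|}^\infty t\,w(t)\,dt$ is bounded and radially nonincreasing. Polar coordinates give
$$\int\|z\|^jW_0(z)\,dz=\frac{\mathbb E\|\zeta_0\|^{j+2}}{n+j}\qquad(j=0,2).$$
We have $\nabla W_0(z)=-z\,w(\|z\|)$, and multiplication by $z$ does not enlarge the Fourier support. Hence the Fourier transform of $W_0$ vanishes outside $B^n$. Let $W$ be $W_0$ normalized to integral 1. Its second moment is $O(n^2)$, as required. ∎

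Fix $C$ and $a>0$, and let $\Phi$ be a barrier for $D=B(C,a)$ as in Fact 4. Fix $0<\beta\le1/(40n)$ and put $\lambda=(1-\beta)^{-2}$, so that $\lambda^{2n}\le(1-4n\beta)^{-1}\le2$. Let $\zeta$ have density $W$. For $p\in C$ define:

- the ellipsoid $E_p=\{\xi:\|\xi-p\|_p\le\beta\}$, which is contained in $D$;
- the density $W_p$ of $\beta^{-1}H(p)^{1/2}\zeta$, whose Fourier transform is supported in $E_p-p$;
- the function $\overline W_p$, equal to $\lambda^{2n}$ times the density of $\lambda\beta^{-1}H(p)^{1/2}\zeta$.

Packets whose frequencies overlap have almost the same shape:
$$E_p\cap E_q\neq\emptyset\quad\Longrightarrow\quad W_q\le\overline W_p\ \text{ pointwise}.\tag{3}$$
Indeed, applying Fact 4 twice, through a common point, gives $\lambda^{-2}H(p)\preceq H(q)\preceq\lambda^2H(p)$. Since $W$ is radially nonincreasing,
$$W_q(z)=\frac{\beta^nW(\beta H(q)^{-1/2}z)}{\sqrt{\det H(q)}}\le\frac{\lambda^n\beta^nW(\lambda^{-1}\beta H(p)^{-1/2}z)}{\sqrt{\det H(p)}}=\overline W_p(z).$$

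### 3.2 A convex function is nearly affine on most packets

In this subsection $f$ is smooth and convex, and $p(y):=\nabla f(y)\in C$ for all $y\in Q$. Define the positive semidefinite matrix
$$S(y)=H(p(y))^{1/2}\,\nabla^2f(y)\,H(p(y))^{1/2}.$$
The analyses in [LSV18, Lemma 9] and [AGGW20, Lemma 11] bound the average Laplacian of $f$. We need the analogous bound in the metric of the barrier.

**Lemma 6.** $\int_Q\operatorname{tr}S(y)\,dy\le2n\nu/a$.

*Proof.* The function $\operatorname{tr}S$ is the divergence of the vector field $y\mapsto\nabla\Phi(\nabla f(y))$. By (2), this field has norm at most $\nu/a$ on each of the $2n$ facets of $Q$. Apply the divergence theorem. ∎

**Lemma 7.** *Draw $x$ uniformly from $Q$, and then $z$ from $W_{p(x)}$. Let $\theta=f(x+z)-f(x)-\langle p(x),z\rangle\ge0$. There is an event $G$, on which $x+z\in Q$, such that*
$$\Pr[\text{not }G]+\mathbb E[\theta\,1_G]=O\!\left(\frac{n^3}{a\beta^2}\right).$$

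*Proof.* Let $T$ be the largest number in $[0,1]$ such that $x+tz\in Q$ and $p(x+tz)\in E_{p(x)}$ for all $t\le T$. Let $G$ be the event $T=1$.

If $t\le T$ and $y=x+tz$, then (3) gives $W_{p(x)}\le\overline W_{p(y)}$. We substitute $y$ for $x$ at fixed $t$ and $z$. For every nonnegative function $\varphi$ this yields
$$\mathbb E\int_0^T\varphi(x+tz,z)\,dt\le\int_Q\int_{\mathbb R^n}\varphi(y,z)\,\overline W_{p(y)}(z)\,dz\,dy.\tag{4}$$
We use $\varphi_1(y,z)=z^T\nabla^2f(y)z$ and $\varphi_2(y,z)=\|\nabla^2f(y)z\|_{p(y)}$. By the definition of $\overline W$, the inner integrals are
$$\lambda^{2n+2}\beta^{-2}s^2\operatorname{tr}S(y)\qquad\text{and}\qquad\lambda^{2n+1}\beta^{-1}\,\mathbb E\|S(y)\zeta\|\le\lambda^{2n+1}\beta^{-1}s\operatorname{tr}S(y).$$
The last inequality holds because the Frobenius norm of a positive semidefinite matrix is at most its trace.

On $G$, Taylor's formula gives $\theta\le\int_0^1\varphi_1(x+tz,z)\,dt$. By (4) and Lemma 6, $\mathbb E[\theta1_G]=O(s^2n\nu/(a\beta^2))$.

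Suppose next that $T<1$ although $x+z\in Q$. Then the whole segment lies in $Q$, so $p(x+Tz)$ is on the boundary of $E_{p(x)}$. By Fact 4,
$$\beta=\|p(x+Tz)-p(x)\|_{p(x)}\le\lambda\int_0^T\varphi_2(x+tz,z)\,dt.$$
By (4), Lemma 6 and Markov's inequality, this has probability $O(sn\nu/(a\beta^2))$.

It remains to bound $\Pr[x+z\notin Q]$. Given $x$, inequality (2) shows that $\mathbb Ez_i^2\le\sigma^2$ for $\sigma=3\nu s/(a\beta)$. By Chebyshev's inequality, coordinate $i$ leaves $[-\frac12,\frac12]$ with probability at most $2\int_0^\infty\min(1,\sigma^2/t^2)\,dt=4\sigma$. The total is at most $12n\nu s/(a\beta)$.

Since $s^2$ and $\nu$ are $O(n)$, all three contributions are $O(n^3/(a\beta^2))$. ∎

### 3.3 Concentration of the spectrum

We can now combine the packets.

**Theorem 8.** *There is an absolute constant $c_0\ge1$ with the following property. Let $f:\mathbb R^n\to\mathbb R$ be convex, and let $C$ be a compact convex set that contains all subgradients of $f$ on an open neighborhood of $Q$. If $\rho\in(0,1]$ and $a\ge c_0n^5/\rho^3$, then*
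$$\|\Pi_{B(C,a)}\,e^{if}\|_{L^2(Q)}^2\ge1-\rho.$$

*Proof.* Mollifying $f$ at a small scale preserves convexity, keeps its gradients on $Q$ inside $C$, and changes $e^{if}$ arbitrarily little. So assume that $f$ is smooth. Take $\beta=\rho/(40n)$, and define
$$v_x(y)=e^{if(x)+i\langle p(x),y-x\rangle}\,W_{p(x)}(y-x),\qquad V(y)=\sum_{m\in\mathbb Z^n}\int_Qv_x(y+m)\,dx.$$
Because $C$ is a compact subset of $\operatorname{int}D$, the $W_p$ have a common bounded, integrable, radially nonincreasing majorant. This justifies the interchanges below.

The Fourier transform of $v_x$ is supported in $E_{p(x)}\subseteq D$. The coefficient $\hat V(k)$ is the average of these transforms at $2\pi k$. Therefore $\Pi_DV=V$.

We first bound the norm of $V$. We have
$$\|V\|^2_{L^2(Q)}=\int_Q\int_Q\sum_m\int_{\mathbb R^n}\overline{v_x(y)}\,v_{x'}(y+m)\,dy\,dx'\,dx.$$
By Plancherel's theorem, the innermost integral vanishes unless $E_{p(x)}$ meets $E_{p(x')}$. By (3), its absolute value is therefore always at most
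$$\int W_{p(x)}(y-x)\,\overline W_{p(x)}(y+m-x')\,dy.$$
Summing over $m$ and integrating over $x'\in Q$ integrates $\overline W_{p(x)}$ over all of $\mathbb R^n$. Thus $\|V\|^2\le\lambda^{2n}\le(1-\rho/10)^{-1}$.

Now let $u$ be the periodic extension of $e^{if}$ from $Q$. With $x$ and $z$ as in Lemma 7,
$$\int_Q\bar u\,V=\mathbb E\left[\overline{u(x+z)}\,e^{if(x)+i\langle p(x),z\rangle}\right].$$
On $G$ the expression in brackets is $e^{-i\theta}$, whose real part is at least $1-\theta$. Off $G$ its real part is at least $-1$. By Lemma 7, if $c_0$ is large enough,
$$\operatorname{Re}\int_Q\bar uV\ge1-O\!\left(\frac{n^5}{a\rho^2}\right)\ge1-\rho/4.$$
Since $\Pi_DV=V$, the Cauchy–Schwarz inequality gives $\|\Pi_Du\|^2\ge(1-\rho/4)^2(1-\rho/10)\ge1-\rho$. ∎

## 4 Algorithms for separation using imprecise membership queries

Let $\eta\in(0,R]$ and $\rho\in(0,1/3]$, and let $x$ be the point to be separated. If $\|x\|>R$ we return $x/\|x\|$. If the membership oracle labels $x$ "in", we answer $x\in B(K,\eta)$. So from now on $\|x\|\le R$ and $x\notin B(K,-\varepsilon)$, which by (1) implies
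$$\gamma_K(x)\ge1-\varepsilon/r.\tag{5}$$
A $\mathrm{MEM}_\varepsilon$ oracle is also valid for every larger $\varepsilon$. In both theorems below we may therefore assume that $\varepsilon$ equals the stated bound.

### 4.1 Logarithmically many quantum queries at quadratic precision

**Theorem 9.** *There is an absolute constant $c>0$ such that, if*
$$\varepsilon\le c\,\eta\,n^{-11/2}\left(\frac rR\right)^{3}\frac\eta R\,\rho^4,$$
*then $\mathrm{SEP}_{\eta,\rho}(K)$ can be implemented with $O\big(\log(\frac n\rho\frac R\eta\frac Rr)\big)$ quantum queries to $\mathrm{MEM}_\varepsilon(K)$ and $\widetilde O(n)$ other gates.*

For comparison, [AGGW20, Theorem 23] requires $\varepsilon\le\eta(58n)^{-9/2}(r/R)^3(\eta/R)^2\rho$ and makes a factor $\log(n/\rho)$ more queries. Our requirement is the weaker one once $\eta/R\lesssim\rho^3/n$.

*Proof.* Set
$$\ell=\frac{\eta r}{16\sqrt nR},\qquad b=\frac\eta{8R^2},\qquad a=c_0n^5(4/\rho)^3,\qquad\hbar=\frac{b\ell}a.$$
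For small enough $c$ we have $\varepsilon\le\rho\hbar r^2/(64R)$, and in particular $\varepsilon/r\le\eta/(8R)$. The convex function $F(w)=\gamma_K(x+\ell w)/\hbar$ is $L$-Lipschitz for $L=\ell/(\hbar r)\ge a$. Let $N$ be the least power of two with $N\ge8\sqrt nL/\rho$, and let $J=\{-N/2,\dots,N/2-1\}^n$.

The algorithm has three steps.

1. Prepare the uniform superposition over $j\in J$.
2. Compute an approximation $\widetilde F(j/N)$ using Lemma 3, apply the phase $e^{i\widetilde F(j/N)}$, and uncompute.
3. Apply the inverse Fourier transform over $\mathbb Z_N^n$ and measure $k\in J$. Put $\tilde p=2\pi\hbar k/\ell$ and output $\tilde p/\|\tilde p\|$.

It uses two binary searches and has the stated cost.

*Good outcomes.* Let $C=\{p\in K^*:\langle p,x\rangle\ge1-\eta/(4R)\}$, and call $k$ good if $\tilde p\in B(C,b)$. For good $k$ and all $y\in K$,
$$\langle\tilde p,y-x\rangle\le\frac\eta{4R}+2Rb=\frac\eta{2R}.$$
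Moreover $\langle\tilde p,x\rangle\ge\frac34-\frac18$, so $\|\tilde p\|\ge1/(2R)$. A good outcome therefore gives a valid answer.

*The continuous spectrum.* If $p$ is a subgradient of $\gamma_K$ at a point $y$ with $\|y-x\|<\ell\sqrt n$, then by (5),
$$\langle p,x\rangle=\gamma_K(y)+\langle p,x-y\rangle\ge\gamma_K(x)-2\ell\sqrt n/r\ge1-\eta/(4R).$$
Hence all subgradients of $F$ near $Q$ lie in $(\ell/\hbar)C$. An outcome $k$ is good exactly when $2\pi k\in D:=B((\ell/\hbar)C,a)$. Every $k\in\mathbb Z^n$ with $2\pi k\in D$ satisfies $2\pi\|k\|\le2L$, so it belongs to $J$. Theorem 8 gives $\|\Pi_De^{iF}\|\ge1-\rho/4$.

*Discretization.* Let $u_N$ be the step function equal to $e^{iF(j/N)}$ on $j/N+[0,1/N)^n$. Then $\|u_N-e^{iF}\|\le L\sqrt n/N\le\rho/8$. With exact phases, the amplitude of outcome $k$ would be
$$\alpha_k=N^{-n}\sum_{j\in J}e^{iF(j/N)-2\pi i\langle j,k\rangle/N}.$$
The coefficient $\hat u_N(k)$ equals $\alpha_k$ times the average of $e^{-2\pi i\langle k,w\rangle}$ over $[0,1/N)^n$. Hence $|\alpha_k|\ge|\hat u_N(k)|$, and the good part of the ideal state has norm at least $\|\Pi_Du_N\|\ge1-3\rho/8$.

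*Oracle error.* On $x+\ell Q$ the gauge is at most $2R/r$. Lemma 3 therefore gives $|\widetilde F-F|\le8R\varepsilon/(r^2\hbar)\le\rho/8$. The actual state is within distance $\rho/8$ of the ideal one. So the outcome is good with probability at least $(1-\rho/2)^2\ge1-\rho$. ∎

### 4.2 More queries at linear precision

With a factor $\widetilde O(n)$ more queries, the exponent can be reduced to 1. The idea is to move gradually to coordinates in which crude subgradients are enough. These are supplied by the following result.

**Fact 10** ([AGGW20, Lemmas 12 and 18])**.** *Let $h:\mathbb R^n\to\mathbb R$ be convex and $L$-Lipschitz. Let $r_1>0$, $\rho\le1/3$ and $0<\delta\le r_1\sqrt nL/\rho$. Suppose $h$ can be evaluated with error $\delta$ on $y_0+[-2r_1,2r_1]^n$. Then $2n$ classical or $O(\log(n/\rho))$ quantum evaluations give a vector $g$ such that, with probability at least $1-\rho$, for all $y$,*
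$$h(y)\ge h(y_0)+\langle g,y-y_0\rangle-(23n)^2\sqrt{\frac{\delta L}{\rho r_1}}\,\|y-y_0\|-2L\sqrt n\,r_1.$$

**Lemma 11.** *Let $C$ be a convex body with $B(0,r_0)\subseteq C\subseteq B(0,R_0)$, and let $I=\lceil n\log_2(R_0/r_0)\rceil+1$. Suppose $h_C$ can be evaluated with relative error $\beta=c\rho/(n^9I)$, for a small absolute constant $c$. Then $\widetilde O(nI)$ classical or $\widetilde O(I)$ quantum evaluations suffice to find, with probability at least $1-\rho$, a point $o$ and a centered ellipsoid $E$ with*
$$o+E\subseteq C\subseteq o+300n^{3/2}E.$$

*Proof.* We maintain an ellipsoid $o+MB^n\subseteq C$, starting from $B(0,r_0)$. Each round either stops or at least doubles its volume, so there are at most $I$ rounds. Put $\rho'=\rho/(2I)$.

In a given round let $C'=M^{-1}(C-o)\supseteq B^n$, $h=h_{C'}$ and $L=\max_{p\in C'}\|p\|$. We have $h(y)=h_C(M^{-T}y)-\langle M^{-1}o,y\rangle$. Since $0\in C$, we have $\|M^{-1}o\|\le L$, and hence $h_C(M^{-T}y)\le2L\|y\|$. So we can evaluate $h(y)$ with error $2\beta L\|y\|$.

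Evaluate $h$ at $O(\log(1/\rho'))$ random unit vectors. Let $\Lambda$ be the largest estimate, attained at $y_0$. Each sample has $h(y)\ge L/(2\sqrt n)$ with probability at least $0.3$. So with probability at least $1-\rho'$ we have $L\le3\sqrt n\Lambda$ and $h(y_0)\ge3\Lambda/4$. If $\Lambda\le100n$, then $L\le300n^{3/2}$ and we stop.

Otherwise put $\kappa=1/(100n)$. Apply Fact 10 at $y_0$ with Lipschitz bound $L'=3\sqrt n\Lambda$, error $\delta=4\beta L'$, radius $r_1=\kappa/(6n)$ and failure probability $\rho'$. For small enough $c$ we obtain $g$ with
$$h(y)\ge h(y_0)+\langle g,y-y_0\rangle-\kappa\Lambda\|y-y_0\|-\kappa\Lambda\qquad\text{for all }y.$$
Taking $y=0$ shows that $\|g\|\ge\Lambda/2$. Letting $y$ tend to infinity along rays shows that $\langle g,y\rangle\le h(y)+\kappa\Lambda\|y\|$ for all $y$, that is, $g\in B(C',\kappa\Lambda)$. Because $0\in C'$, the vector $v=(100n/\Lambda)g$ lies in $B(C',1)$, and $\|v\|\ge50n$.

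Let $v'\in C'$ be within distance 1 of $v$. For $0\le t\le1/(4n)$,
$$tv+\big(1-\tfrac1{2n}\big)B^n\subseteq tv'+(1-t)B^n\subseteq C'.$$
The union of these balls contains the ellipsoid centered at $v/(8n)$ with semi-axis 6 along $v$ and all other semi-axes $1-\frac1{2n}$. Its volume is at least three times that of $B^n$. We continue with this ellipsoid. ∎

**Theorem 12.** *There is an absolute constant $c>0$ such that, if*
$$\varepsilon\le c\,\eta\,\frac rR\cdot\frac\rho{n^{12}\log(2nR^2/(r\eta))},$$
*then $\mathrm{SEP}_{\eta,\rho}(K)$ can be implemented with $\widetilde O(n^2)$ classical or $\widetilde O(n)$ quantum queries to $\mathrm{MEM}_\varepsilon(K)$.*

*Proof.* Let $N_0=300n^{3/2}$ and $\mu=\eta/(4N_0R)$. Using Lemma 3, find a positive multiple $x'$ of $x$ with $\gamma_K(x')\in[1-2\mu,1-\mu]$. By (5), $x=tx'$ with $t\ge1$.

We have $B(x',\mu r)\subseteq K\subseteq B(x',2R)$. Hence $C=(K-x')^*$ lies between the balls of radii $1/(2R)$ and $1/(\mu r)$. Lemma 3 evaluates $h_C=\gamma_{K-x'}$ with relative error $4\varepsilon/(\mu r)$, which is small enough for Lemma 11. Let $o+E$ be the resulting ellipsoid.

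The affine function $\psi(p)=1+\langle p,x'\rangle$ is nonnegative on $C$, because $-x'\in K-x'$. Its maximum over $C$ is
$$1+\gamma_{K-x'}(x')=\frac1{1-\gamma_K(x')}\ge\frac1{2\mu}.$$
Let $p$ maximize $\psi$ over $o+E$. Since $\psi(o)\ge0$ and $C\subseteq o+N_0E$, we get $\psi(p)\ge1/(2\mu N_0)=2R/\eta$. Thus $\langle p,x'\rangle\ge R/\eta$ and $\|p\|\ge1/\eta$. Finally, $\langle p,y-x\rangle\le\langle p,y-x'\rangle\le1$ for all $y\in K$. So $p/\|p\|$ is a valid answer. ∎

## 5 Lower bounds

All hard instances in this section have $r=1$ and $R=8$, with a known center. We take $\rho=1/3$ and $\eta\le1/300$, and write $d=n-1$.

### 5.1 From convex functions to convex bodies

Call a continuous convex function $f:B^d\to[-3,3]$ *admissible* if $f\ge-\eta$ on $B(0,\eta)$. The body
$$K_f=\{(y,t):\|y\|\le1,\ f(y)\le t\le5\}$$
lies between the balls of radii 1 and 8 around $x_0=(0,4)$. Let $\tilde f$ be any function with $|\tilde f-f|\le\varepsilon$. Labelling $(y,t)$ "in" exactly when $\|y\|\le1$ and $\tilde f(y)\le t\le5$ gives a valid $\mathrm{MEM}_\varepsilon(K_f)$ oracle.

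Call $p$ a *slope* of $f$ if $\langle p,y\rangle\le f(y)+60\eta$ for all $y\in B^d$. Adding the inequalities at $q$ and $-q$ shows that two functions $f$ and $f'$ have no common slope if
$$f(q)+f'(-q)<-120\eta\quad\text{for some unit vector }q.\tag{6}$$

**Lemma 13.** *For admissible $f$, a correct answer to the separation query $x=(0,-3\eta)$ for $K_f$ determines a slope of $f$.*

*Proof.* Admissibility gives $x\notin B(K_f,\eta)$, so the answer contains a unit vector $g=(g',-b)$. For $z\in K_f$, the point $(1-\eta)z+\eta x_0$ lies in $B(K_f,-\eta)$ and is within $8\eta$ of $z$. Hence $\langle g,z\rangle\le\langle g,x\rangle+9\eta\le12\eta$. Taking $z=x_0+g$ gives $1-4b\le12\eta$, so $b\ge1/5$. Taking $z=(y,f(y))$ then shows that $g'/b$ is a slope. ∎

Linear functions give the easy lower bounds in Table 1. If $\varepsilon\ge61\eta$, the functions $\pm61\eta y_1$ share the approximation $\tilde f=0$ but have no common slope, so separation is impossible. Next, take $2^d$ vectors $g\in B^d$ at mutual distance at least $1/2$. No two of the functions $\langle g,\cdot\rangle$ have a common slope. A decision tree of depth $T$ succeeds on at most $2^T$ of them, so $\Omega(n)$ classical queries are needed even when $\varepsilon=0$. This is the counting argument of [AGGW20, Section 5.1].

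### 5.2 Quantum lower bound above quadratic precision

We hide a slope of order $\eta$ in a valley of width about $\eta$, which runs in a direction that is hard to find. Near the origin the slope changes the function only by about $\eta^2$, and the oracle can erase that.

**Theorem 14.** *Let $\eta\le10^{-5}n^{-3/2}$ and $\varepsilon\ge10^6n^{3/2}\eta^2$. Every quantum algorithm that implements $\mathrm{SEP}_{\eta,1/3}$ from $\mathrm{MEM}_\varepsilon$ makes at least $(n-1)/2$ queries.*

*Proof.* Put $\tau=150\sqrt d\,\eta$, $\sigma=1/(36d)$ and $\varrho=150\eta/\sigma$. The hypotheses give $2\tau\le\sigma$ and $\tau\varrho\le\varepsilon$. For an orthogonal $d\times d$ matrix $U$, define
$$w(y)=\|y-Uy\|-75\eta,\qquad f_\pm(y)=\max\{\pm\tau y_1,\ w(y)\}.$$
Both functions $f_\pm$ are admissible. Let $\tilde f_\pm(y)=\max\{0,w(y)\}$ if $\|y\|\le\varrho$, and $\tilde f_\pm(y)=f_\pm(y)$ otherwise. Then $|\tilde f_\pm-f_\pm|\le\tau\varrho\le\varepsilon$.

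Suppose an algorithm makes $T<d/2$ queries. Defer its measurements, let $\psi_\pm(U)$ be its final states with the two oracles, and put $\Delta(U)=\|\psi_+(U)-\psi_-(U)\|^2$. Let $\mathcal G_0$ and $\mathcal G_1$ be the components of the orthogonal group with determinant $(-1)^d$ and $(-1)^{d-1}$, each with its Haar probability measure.

*The mean of $\Delta$ is the same on both components.* This is the reflection argument of [ACF+26]. The function $\Delta$ is a polynomial of degree at most $2T$ in the bits of the two oracles. The bit at $(y,t)$ depends on $U$ only through $Uy$. So each monomial depends only on the images of at most $2T<d$ fixed vectors. Multiplying $U$ on the right by a reflection that fixes these vectors preserves the monomial and exchanges the two measures.

*The mean on $\mathcal G_0$ is small.* Here $-U$ is Haar distributed in $SO(d)$. Its eigenvalues are $m=\lfloor d/2\rfloor$ pairs $e^{\pm i\vartheta}$, together with 1 if $d$ is odd. By [Mec19, Chapter 3], the angles have intensity on $[0,\pi]$ equal to
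$$\frac1\pi\Big(1+2\sum_{j=1}^{m-1}\cos^2j\vartheta\Big)\quad(d\text{ even}),\qquad\frac2\pi\sum_{j=0}^{m-1}\sin^2\big(j+\tfrac12\big)\vartheta\quad(d\text{ odd}).$$
Both are at most $d/\pi$. Since $|1+e^{i\vartheta}|\ge2(\pi-\vartheta)/\pi$, the least singular value of $I-U$ is below $\sigma$ with probability at most $d\sigma/2=1/72$.

Outside this event, every $y$ with $\|y\|>\varrho$ satisfies $w(y)\ge\sigma\|y\|/2\ge\tau\|y\|$. Then $\tilde f_+=\tilde f_-$ everywhere, and $\Delta=0$. Hence the mean of $\Delta$ is at most $4/72=1/18$.

*A contradiction on $\mathcal G_1$.* By Markov's inequality, $\Delta(U)<1/9$ for at least half of the $U\in\mathcal G_1$. Every $U\in\mathcal G_1$ has a fixed unit vector, because
$$\det(I-U)=(-1)^d\det(U)\det(I-U)=-\det(I-U).$$
A uniformly chosen fixed unit vector $q$ is uniform on the sphere, by invariance under conjugation. So $|q_1|\ge1/(2\sqrt d)$ with probability at least $0.6$.

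Hence some $U$ has $\Delta(U)<1/9$ and a fixed unit vector $q$ with $q_1\ge1/(2\sqrt d)$. For this $U$ we have $f_-(q)=f_+(-q)=-75\eta$, so by (6) the two functions have no common slope. The two output distributions must then be at total variation distance at least $1/3$. But their distance is at most $\sqrt{\Delta(U)}<1/3$. ∎

### 5.3 Classical lower bound above cubic precision

When $\varepsilon\ll\eta^2$, the oracle can no longer erase the slope near the origin. We conceal it instead by making the floor of the valley randomly rough, at all scales from about $\eta^2$ up to about $\eta$. The oracle error covers the smaller scales. The valley now runs along the kernel of a random matrix $A$, and the roughness hides the slope except along kernel directions that the algorithm has found.

We need two lemmas. The first supplies the roughness, by a standard construction with shifted grids.

**Lemma 15.** *There is a smooth, locally finite partition of unity $(\chi_\alpha)$ on $\mathbb R^m$ with the following properties. Each support has diameter at most 1. At most $m+1$ of the functions are nonzero at any point. Both $\sum_\alpha\|\nabla\chi_\alpha\|$ and $\sum_\alpha\|\nabla^2\chi_\alpha\|$ are everywhere at most some $M=O(m^6)$.*

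*Proof.* Take the $m+1$ unit cube grids shifted by $\frac i{m+1}(1,\dots,1)$, for $i=0,\dots,m$. Each coordinate of a point is at distance less than $\frac1{2m+2}$ from the hyperplanes of at most one grid. So in some grid the point has distance at least $\frac1{2m+2}$ from the boundary of its cube.

Assign to each cube a product $b_\alpha$ of one-dimensional cutoffs, supported in the cube and equal to 1 on this inner part. Then $1\le\sum_\alpha b_\alpha\le m+1$. Shrink everything by $\sqrt m$. The cutoffs can be chosen so that $\|\nabla b_\alpha\|=O(m^2)$ and $\|\nabla^2b_\alpha\|=O(m^4)$. Set $\chi_\alpha=b_\alpha/\sum_{\alpha'}b_{\alpha'}$ and apply the quotient rule. ∎

The second lemma says that an algorithm with few queries always misses a kernel direction.

**Lemma 16.** *Fix at most $2^{n^2/5}$ sets $Y\subseteq\mathbb R^d$, each of size at most $n^2$. Let $m=\lfloor d/2\rfloor$, and let $A\in\mathbb R^{m\times d}$ have independent $N(0,\frac1{9d})$ entries. With probability $1-o(1)$ we have $\|A\|\le1$, and for each of the sets $Y$ there is a unit vector $q\in\ker A$ with*
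$$|\langle q,y-y'\rangle|\le36\,\|A(y-y')\|\qquad\text{for all }y,y'\in Y.\tag{7}$$

*Proof.* The norm bound is the standard one for Gaussian matrices. Given $Y$, start with $E=\{0\}$. While some difference $z=y-y'$ satisfies $\|Az\|<\operatorname{dist}(z,E)/36$, replace $E$ by $E+\mathbb Rz$. Suppose this stops with $\dim E<k:=\lfloor d/4\rfloor$. Then $\ker A\cap E^\perp$ contains a unit vector $q$. It satisfies (7), because $|\langle q,z\rangle|\le\operatorname{dist}(z,E)$.

To bound the probability of $k$ steps, fix a sequence of differences $z_1,\dots,z_k$, and let $l_j>0$ be the distance of $z_j$ from the span of its predecessors. Given $Az_1,\dots,Az_{j-1}$, the vector $Az_j$ is Gaussian with covariance $\frac{l_j^2}{9d}I$. Multiplying its maximum density by the volume of a ball gives
$$\Pr\big[\|Az_j\|<l_j/36\ \big|\ Az_1,\dots,Az_{j-1}\big]\le\Big(\frac{ed}{144m}\Big)^{m/2}\le4^{-m}.$$
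A union bound over sets and sequences gives $2^{n^2/5}n^{4k}4^{-mk}=o(1)$. ∎

**Theorem 17.** *Let $n$ be sufficiently large, $\eta\le n^{-4}$ and $\varepsilon\ge n^{20}\eta^3$. Every randomized classical algorithm that implements $\mathrm{SEP}_{\eta,1/3}$ from $\mathrm{MEM}_\varepsilon$ makes more than $n^2/5$ queries.*

*Proof.* Take $m$ and $A$ as in Lemma 16, and $M$ as in Lemma 15. Set
$$\beta=\frac1{100n^3},\quad\Lambda=36\cdot130\,\eta,\quad\tau=\frac{130\sqrt d\,\eta}\beta,\quad s=\frac{8000\,\Lambda n^2M\tau}\beta,\quad\varepsilon_0=\frac{\Lambda n^2s}\beta.$$
Then $\tau=O(n^{7/2}\eta)$ and $\varepsilon_0=O(n^{39/2}\eta^3)$. For large $n$ we thus have $\tau\le1/10$ and $\varepsilon_0\le\varepsilon$. Define scales $\ell_j=2^js$ and amplitudes $a_j=2\cdot3^j\varepsilon_0$. Let $S\ge0$ be the least integer with $\ell_S\ge20\tau$.

*The instances.* Besides $A$, an instance is described by a vector $\omega$ of independent uniform variables in $[-1,1]$. They come in three kinds:

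- variables $\omega_1,\dots,\omega_d$, which define $g=\frac\tau{\sqrt d}(\omega_1,\dots,\omega_d)$;
- a variable $\omega_{j,\alpha}$ for each $0\le j<S$ and each $\alpha$ such that $\chi_\alpha(\cdot/\ell_j)$ is nonzero somewhere on $B(0,10\tau)$;
- a variable $\omega_y$ for each $y$ that can occur in a query.

There are finitely many in total. Define
$$X(u)=\sum_{j<S}a_j\sum_\alpha\omega_{j,\alpha}\,\chi_\alpha(u/\ell_j).$$
Then $\|\nabla^2X\|\le\sum_ja_jM/\ell_j^2\le8\varepsilon_0M/s^2=1/(1000\tau)$. Since $\ell_j<20\tau$ for $j<S$, also $\|\nabla X\|\le\sum_j a_jM/\ell_j\le1/50$. The following two functions are therefore convex:
$$\mathrm{wall}(y)=\|Ay\|-2\tau,\qquad\mathrm{floor}(y)=\langle g,y\rangle+\frac{\|Ay\|^2}{20\tau}+X(Ay)-X(0).$$

Call $y\in B^d$ *near* if $\|Ay\|<10\tau$. At near points put
$$f(y)=\max\{\mathrm{wall}(y),\mathrm{floor}(y)\},\qquad\tilde f(y)=\max\{\mathrm{wall}(y),\mathrm{floor}(y)+\varepsilon_0\omega_y\}.$$
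At all other points put $f=\tilde f=\mathrm{wall}$. Clearly $|\tilde f-f|\le\varepsilon$.

If $\|Ay\|=t\tau$ with $5\le t\le10$, then $\mathrm{wall}(y)-\mathrm{floor}(y)\ge(t-t^2/20-3.2)\tau>0$. So $f$ equals the wall wherever $\|Ay\|>5\tau$. It follows that $f$ is locally convex, and hence convex. When $\|A\|\le1$ it is admissible: it takes values in $[-1,1]$, and on $B(0,\eta)$ it is at least $-\tau\eta-\eta/50\ge-\eta$.

By Yao's principle and Lemma 13, it suffices to consider a deterministic decision tree of depth $T\le n^2/5$ with a candidate slope at each leaf. For each leaf, let $Y$ consist of $0$ and the points $y$ queried on the path to that leaf. Fix a matrix $A$ satisfying the conclusion of Lemma 16 for these sets. We show that the tree succeeds with probability at most $0.505$ over $\omega$. Its overall success probability is then at most $0.505+o(1)<2/3$.

*A shift that the leaf cannot see.* Fix a leaf, its vector $q$ from (7), and the set $Y'$ of near points in $Y$. We construct a vector $\Delta$, depending only on $A$ and the leaf. Adding $\Delta$ to $\omega$ will add $130\eta q$ to $g$ and leave $\tilde f$ unchanged at all points queried on the path.

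The change in $g$ moves each $\omega_i$ by at most $\beta$. It adds $D(y)=130\eta\langle q,y\rangle$ to the floor, and we must cancel this on $Y'$. By (7),
$$|D(y)-D(y')|\le\Lambda\|Ay-Ay'\|\qquad\text{for }y,y'\in Y'.$$

For $0\le j\le S$, join $y,y'\in Y'$ when $\|Ay-Ay'\|\le\ell_j$, and call the connected components *$j$-clusters*. The image of a $j$-cluster under $A$ has diameter at most $n^2\ell_j$. Choose a representative of each cluster, taking $0$ when possible. Let $D_j(y)$ be the value of $D$ at the representative of the $j$-cluster of $y$. There is only one $S$-cluster, so $D_S=0$. On $Y'$ we therefore have
$$D=(D-D_0)+\sum_{j<S}(D_j-D_{j+1}),$$
where
$$|D-D_0|\le\Lambda n^2s=\beta\varepsilon_0,\qquad|D_j-D_{j+1}|\le\Lambda n^2\ell_{j+1}=\beta(2/3)^ja_j.$$

The function $D_j-D_{j+1}$ is constant on $j$-clusters. For each $(j,\alpha)$, the points $y\in Y'$ with $\chi_\alpha(Ay/\ell_j)\ne0$ all lie in one $j$-cluster. If there is such a point $y$, decrease $\omega_{j,\alpha}$ by $(D_j-D_{j+1})(y)/a_j$. Because the $\chi_\alpha$ sum to 1, these changes decrease $X(Ay)$ by $D_0(y)$ for every $y\in Y'$. In particular $X(0)$ is unchanged. Finally, decrease $\omega_y$ by $(D-D_0)(y)/\varepsilon_0$ for each nonzero $y\in Y'$.

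This defines $\Delta$. By construction, if $\omega$ leads to the leaf, then so does $\omega+\Delta$.

*The shift usually stays in range.* Call a variable *touched* if it is one of the $\omega_i$, or if it appears with nonzero coefficient in $X(Ay)+\varepsilon_0\omega_y$ for some $y\in Y'$. Only touched variables are shifted. Each moves by at most its *margin*, which is $\beta(2/3)^j$ for $\omega_{j,\alpha}$ and $\beta$ for the others. Call $\omega$ *safe* if, at the leaf it reaches, no touched variable is within its margin of $\pm1$.

Run the tree and reveal each variable when it is first touched. The next query depends only on $A$ and the variables revealed so far, so every newly revealed variable is uniform. Each point touches at most $m+1$ variables per scale. Hence
$$\Pr[\omega\text{ is not safe}]\le\beta\big(d+(T+1)+3(T+1)(m+1)\big)\le\beta n^3=0.01.$$

*Conclusion.* If $\omega$ is safe, then $\omega+\Delta$ describes another admissible function $f'$, which reaches the same leaf. Since $Aq=0$,
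$$f(q)+f'(-q)=\langle g,q\rangle-\langle g+130\eta q,q\rangle=-130\eta.$$
By (6), the output of the leaf is wrong for at least one of the two functions. Within each leaf, translation by $\Delta$ thus maps the safe successful instances to unsuccessful ones, and it preserves volume. Summing over the leaves gives $\Pr[\text{success}]-0.01\le1-\Pr[\text{success}]$, as required. ∎

### 5.4 The complete picture

**Corollary 18.** *For every $\alpha>0$ with $\alpha\notin\{1,2,3\}$ there is a $k_0$ such that the following holds for every constant $k\ge k_0$. Let $r=1$, $R=8$, $\eta=n^{-k}$ and $\varepsilon=\eta^\alpha$. As $n\to\infty$, the randomized and quantum query complexities of implementing $\mathrm{SEP}_{\eta,1/3}$ from $\mathrm{MEM}_\varepsilon$ are those in Table 1.*

*Proof.* Choose $k_0\ge4$ such that $k_0|\alpha-i|>20$ for $i=1,2,3$. The upper bounds are Theorem 9 for $\alpha>2$, Theorem 12 for $\alpha>1$, and [AGGW20, Theorem 22] for $\alpha>3$. The last of these gives $\widetilde O(n)$ classical queries when $\varepsilon\le\eta(26n)^{-2}(r/R)^3(\eta/R)^2\rho$. The lower bounds are Theorem 14 for $\alpha<2$, Theorem 17 for $\alpha<3$, and the two observations after Lemma 13. ∎

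## 6 Optimization from validity, by polarity

Let $P$ be a convex body and $c$ a unit vector. When the radii are constant, the weak validity and optimization oracles of [GLS88] can be described as follows, up to constant factors in their accuracy. A validity oracle, given $c$ and a number $t$, correctly asserts either $h_P(c)\le t+\varepsilon$ or $h_P(c)\ge t-\varepsilon$. An optimization oracle returns $p\in B(P,\eta)$ with $\langle p,c\rangle\ge h_P(c)-\eta$. Polarity exchanges these oracles with membership and separation [GLS88, Section 4.4], [AGGW20, Section 6]. We check that it also preserves the exponents.

**Corollary 19.** *Corollary 18 also holds for implementing optimization with accuracy $\eta$ from validity with precision $\varepsilon$, for bodies with $B(0,1/8)\subseteq P\subseteq B(0,1)$.*

*Proof.* Let $K=P^*$, so that $h_P=\gamma_K$ takes values in $[1/8,1]$ on unit vectors. By (1), a validity query $(c,t)$ for $P$ and a membership query $c/t$ for $K$ simulate each other, with a constant factor loss in precision, when $t\in[1/16,2]$. All other queries are trivial. We may assume $\varepsilon\le\eta$, apart from the impossibility claim, which uses only the next paragraph at a point known to be outside $K$.

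Suppose $\|x\|\le8$ and $\gamma_K(x)\ge1-O(\eta)$. An approximate optimizer $p$ for the direction $x/\|x\|$ satisfies $\langle p,x\rangle\ge1-O(\eta)$, and $\langle p,y\rangle\le1+O(\eta)$ for all $y\in K$. So $p/\|p\|$ separates $x$ with accuracy $O(\eta)$.

Conversely, given $c$, use Lemma 3 to find a positive multiple $x$ of $c$ with $1+\eta<\gamma_K(x)\le1+O(\eta)$. A separation query at $x$ returns a unit vector $g$ with $1\le h_K(g)\le\langle g,x\rangle+O(\eta)$. Then $p=g/\langle g,x\rangle$ lies in $(1+O(\eta))P$, and $\langle p,c\rangle=h_P(c)/\gamma_K(x)\ge h_P(c)-O(\eta)$. ∎

## 7 Discussion and future work

The exponents of $\eta$ are now determined, but several finer questions remain.

- The quantum threshold lies between $n^{-11/2}\eta^2$ and $n^{3/2}\eta^2$, and the classical one between $n^{-2}\eta^3$ and $n^{20}\eta^3$. What are the right powers of $n$? Our lower bounds are informative only when $\eta$ is inverse polynomially small, so this matters most for constant $\eta$.
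- As in [AGGW20], the precision in Theorem 9 depends polynomially on the failure probability. Can this dependence be made logarithmic?
- The bodies in Theorem 17 are rough at many scales. How much smoothness does a classical algorithm need in order to separate with $\widetilde O(n)$ queries at precision $\eta^2/\mathrm{poly}(n)$?
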